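# Online Bookmaking for Any Menu of Bets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online bookmaking, a bookmaker posts odds for $T$ rounds, accepts an adversarial unit stake in each round, and pays out on the worst outcome. For $K$ mutually exclusive bets, Tal and Sabag showed that the optimal loss is the largest root $\lambda_{T,K}$ of $(1-\frac{d}{dx})^Tx^K$. We prove that the same number bounds the optimal loss of every market whose payoff matrix has rank $K$, however many outcomes and overlapping bets it has. The bound holds more generally when the outcomes are points of $\mathbb R^K$ and the payoffs are arbitrary seminorms, in which case the rank may be infinite. Thus, for every $T$ and $K$, the market with $K$ exclusive outcomes is a worst $K$-dimensional market. The proof imposes the Bellman–Pareto frontier of that market as a pointwise constraint on the Hessian of a convex function, and reads prices from mixed volumes. The same method extends the Batson–Spielman–Srivastava sparsification theorem from quadratic forms to seminorms, online and with its constants unchanged.

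## 1. Introduction

Most betting markets offer overlapping bets. In a race with $m$ runners, one can back any runner for any position. On a day with $m$ matches, one can combine several results in a parlay. These markets have $m!$ and $2^m$ outcomes, and the prices of their bets must be mutually consistent. The number of outcomes then says little about the bookmaker's risk.

We study this risk in the online bookmaking game of Bhatt, Ordentlich and Sabag [3]. A bet is a nonnegative payoff $f(\omega)$ that depends on the outcome $\omega$. In round $t$, the bookmaker posts a probability distribution $r_t$ on outcomes and prices each bet at its expectation $r_t(f)$. The gambler then divides one unit of money among the bets according to a distribution $q_t$. After $T$ rounds, the bookmaker's loss is

$$\max_{\omega}\ \sum_{t=1}^T\sum_f q_t(f)\,\frac{f(\omega)}{r_t(f)}.\tag{1}$$

With an overround $\Gamma$, all payouts are divided by $\Gamma$. A loss below $\Gamma T$ therefore guarantees a profit.

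When the bets are the indicators of $K$ exclusive outcomes, the game is solved. The binary case is due to [3]. Tal and Sabag [20] proved for all $K$ that the optimal loss is the largest root $\lambda_{T,K}$ of

$$\sum_{j=0}^K(-1)^j\binom Kj\,T(T-1)\cdots(T-j+1)\,x^{K-j}=\Big(1-\frac{d}{dx}\Big)^Tx^K.\tag{2}$$

Their strategy can be used in any finite market by pricing each outcome separately. Its guarantee is then at least the number of outcomes, which is exponential in both examples above.

It is natural to hope that the rank of the payoff matrix can replace the number of outcomes. The difficulty is that the solution in [20] uses coordinates: a bet on one outcome changes one entry of the residual loss vector, and the optimal frontier is the zero set of a multi-affine polynomial. A general market has no such coordinates. We show that formula (2) survives without any loss.

Combinatorial bets have been studied extensively for cost-function market makers [1, 14]. There the price moves during a trade, whereas a bookmaker accepts the whole stake at the posted odds. We know of no earlier bound for (1) in terms of rank. The Laguerre polynomial (2) also governs the spectral sparsification method of Batson, Spielman and Srivastava [2, 13], whose online form was studied by Srivastava and Trevisan [19]. Our arguments about matrices and real-rooted polynomials follow that work.

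The geometric part of the proof also has precedents. Gromov [9] expressed mixed volumes as integrals of Hessians. The last round of our game corresponds to the Siu–Demailly Morse inequality, whose version for convex bodies is due to Lehmann and Xiao [11]. Popovici [15] and Witt Nyström [21] prove inequalities of this type using Monge–Ampère equations and envelopes. Generalized Monge–Ampère equations and their polynomials are studied in [5, 6, 12]. Our key lemma is in this spirit, and is proved directly by Perron's method [4].

**Contributions.**

- We determine the largest optimal loss among all $K$-dimensional markets, exactly and for every horizon. It equals $\lambda_{T,K}$.
- We give a strategy whose prices come from mixed volumes. For exclusive outcomes, the formula reduces to the odds of [20].
- We show that a sum of seminorms on $\mathbb R^K$ can be sparsified online to any number $T>K$ of terms, with the constants of [2].

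**Paper Structure.** Section 2 defines the markets, and Section 3 states the results. Section 4 contains the main proofs, and Section 5 concludes. Supporting lemmas are proved in the appendices.

## 2. Problem Setting

### 2.1 Preliminaries

**Notation.** Let $\mathbb S$ be the space of real symmetric $K\times K$ matrices, with the semidefinite order $\succeq$. A subset of $\mathbb S$ is *upward closed* if it is preserved by adding positive semidefinite matrices. The derivative in the direction $B\in\mathbb S$ is $\partial_B$. Smooth means $C^\infty$.

**Bodies.** A *body* is a nonempty compact convex set $A\subset\mathbb R^K$. Its support function is $h_A(x)=\max_{z\in A}\langle z,x\rangle$. Seminorms are exactly the support functions of *symmetric* bodies, those with $Z=-Z$. A functional on bodies is *linear* if it respects Minkowski sums and nonnegative scaling.

Throughout, $E$ is a fixed symmetric body with nonempty interior. By Minkowski's theorem on mixed volumes [18],

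$$V_{A,Z}(\alpha,\beta)=\operatorname{vol}(A+\alpha E+\beta Z),\qquad \alpha,\beta\ge0,$$

is a polynomial of degree at most $K$, and $\partial_\beta V_{A,Z}(\alpha,0)$ is linear in $Z$. We also evaluate this polynomial at negative arguments.

**Potentials.** The recession function of a convex $u:\mathbb R^K\to\mathbb R$ is $u^\infty(x)=\lim_{\tau\to\infty}u(\tau x)/\tau$. All subgradients of $u$ lie in $A$ if and only if $u^\infty\le h_A$, and then $u(x')\le u(x)+h_A(x'-x)$.

A *potential of $A$* is a smooth convex function with recession function $h_A$. If a finite measure $\sigma$ has support $A$, then $\log\int e^{\langle z,x\rangle}d\sigma(z)$ is one. We fix

$$\psi(x)=\log\int_Ee^{\langle z,x\rangle}dz,\qquad C(x)=\nabla^2\psi(x)\succ0.$$

The matrix $C(x)$ is the covariance of the density proportional to $e^{\langle z,x\rangle}$ on $E$. With $b=\operatorname{diam}E$, the density at parameter $x'$ is at least $e^{-b|x-x'|}$ times the density at $x$. Hence

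$$C(x')\succeq e^{-b|x-x'|}\,C(x).\tag{3}$$

### 2.2 Problem Formulation

**Definition (Market).** A *$K$-dimensional market* $\mathcal M$ consists of a compact outcome set $\Omega\subset\mathbb R^K$ and a nonempty family $\mathcal F$ of seminorms, none of which vanishes identically on $\Omega$.

In round $t$, the bookmaker uses the past bets to choose a Borel probability measure $r_t$ on $\Omega$, with $r_t(f)=\int f\,dr_t>0$ for all $f\in\mathcal F$. The gambler replies with a finitely supported distribution $q_t$ on $\mathcal F$. The *optimal loss* $L_T^\star(\mathcal M)$ is the infimum, over bookmaker strategies, of the supremum of (1) over $q_1,\dots,q_T$.

**Example (Payoff matrices).** Consider any finite market, described by a nonnegative payoff matrix of rank $K$ with one nonzero row per bet. Factor its entries as $\langle z_f,\omega\rangle$ with $z_f,\omega\in\mathbb R^K$. They are nonnegative, so they equal $|\langle z_f,\omega\rangle|$. The market is therefore $K$-dimensional. The identity matrix gives the *$K$-outcome market* of [20].

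## 3. Main Results

> **Theorem A (The Worst Market of a Given Dimension).** For all $T,K\ge1$ and every $K$-dimensional market $\mathcal M$,
> $$L_T^\star(\mathcal M)\le\lambda_{T,K}<\big(\sqrt T+\sqrt K\big)^2 .$$
> The $K$-outcome market attains $\lambda_{T,K}$, so $\max_{\mathcal M}L_T^\star(\mathcal M)=\lambda_{T,K}$.

In particular, the overround $(1+\sqrt{K/T})^2$ guarantees a profit in every $K$-dimensional market. The asymptotics in [20] also show that $\limsup_{T\to\infty}(L_T^\star(\mathcal M)-T)/\sqrt T$ is at most the largest root of the Hermite polynomial $\mathrm{He}_K$. Some special cases follow.

- **One round.** Here $\lambda_{1,K}=K$. For nonnegative affine payoffs on a convex body in $\mathbb R^{K-1}$, this is the Minkowski–Radon theorem [18]: some point $p$ satisfies $f\le Kf(p)$ for all such $f$. Theorem A extends it sharply to $T$ rounds.
- **Rankings.** The bets "runner $i$ finishes in position $j$" have rank $(m-1)^2+1$. The loss is below $(\sqrt T+m)^2$.
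- **Parlays.** Parlays with at most $\ell$ legs on $m$ binary matches have rank $\sum_{i\le\ell}\binom mi$.
- **"At least one" bets.** Encode $m$ binary results as $\omega\in\{1\}\times\{0,1\}^m$. A disjunction of results is a maximum of terms $|\omega_i|$ and $|\omega_0-\omega_i|$, so it is a seminorm. The market of all disjunctions has rank $2^m$, yet its loss is at most $\lambda_{T,m+1}$.

### 3.1 The Bookmaking Strategy

For $C\succ0$ and an integer $H\ge0$, define

$$\mathcal R_H(C)=\big\{M\in\mathbb S:\ (1-\partial_\alpha)^H\det(M+\alpha C)>0\ \text{ for all }\alpha\ge0\big\}.\tag{4}$$

In the language of [20], the eigenvalues of $C^{-1}M$ must form a vector strictly above the Bellman–Pareto frontier with $H$ rounds left. We impose this condition at every point of $\mathbb R^K$.

**Definition (Certificate).** Let $a>0$. An *$(H,a)$-certificate with body $A$* is a potential $\varphi$ of $A$ such that $\nabla^2\varphi(x)\in\mathcal R_H(aC(x))$ for all $x$. A continuous, positively homogeneous function $v$ is *$(H,a)$-safe* if some such certificate has $h_A<v$ on the unit sphere. We omit $a$ when $a=1$.

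The function $v$ represents the residual loss, meaning the payout that the bookmaker can still afford. A round whose total payout is $h_Z$ replaces $v$ by $v-h_Z$.

> **Theorem B (Prices from Mixed Volumes).** Let $v$ be $(H+1)$-safe, witnessed by a certificate with body $A$. Define
> $$\mu(Z)=\partial_\beta(1-\partial_\alpha)^HV_{A,Z}(0,0),\qquad \pi(Z)=\mu(Z)/\mu(E).\tag{5}$$
> Then $\mu(E)>0$, and $\pi$ is linear, nonnegative and monotone under inclusion. For every body $Z$ with $\pi(Z)\le1$, the function $v-h_Z$ is $H$-safe.

**Algorithm 1.** The input is a market in which $\Omega$ spans $\mathbb R^K$, a horizon $T$, and a level $L>\lambda_{T,K}$. Set $E=\{z:|\langle z,\omega\rangle|\le1\text{ for all }\omega\in\Omega\}$ and $v=Lh_E$. For $t=1,\dots,T$:

1. Choose a $(T-t+1)$-certificate for $v$, and form $\pi$ by (5) with $H=T-t$.
2. Post a distribution $r_t$ with $r_t(h_Z)\ge\pi(Z)$ for all symmetric bodies $Z$.
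3. Observe $q_t$, and subtract $\sum_fq_t(f)f/r_t(f)$ from $v$.

**Remark (Exclusive outcomes).** In the $K$-outcome market, $E$ is a cube and $\psi(x)=\sum_k\psi_0(x_k)$. The function $\sum_kv_k\psi_0(x_k)$ is a certificate exactly when $(v_1,\dots,v_K)$ lies strictly above the frontier. Its body is a box, and (5) becomes the normalized odds formula of [20].

**Remark (Computation).** The proof establishes that the certificates exist. We claim no bound on the time needed to find them.

### 3.2 Online Sparsification of Seminorms

Prices can also be used to select terms of a sum. Fix a norm $N$ on $\mathbb R^K$. In each of $T$ rounds, an adversary who has seen the past writes $N$ as a finite sum of seminorms. The player picks one summand $N_t$ and a weight $w_t>0$. This is the game of [19], with seminorms in place of quadratic forms.

> **Theorem C (Online Sparsification).** For every $T>K$, the player can guarantee
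> $$\big(\sqrt T-\sqrt K\big)^2N\ \le\ \sum_{t=1}^Tw_tN_t\ \le\ \big(\sqrt T+\sqrt K\big)^2N.$$

For a fixed decomposition and $0<\varepsilon<1$, this gives a $(1\pm\varepsilon)^2$ approximation with $\lceil K/\varepsilon^2\rceil$ terms. It also embeds every $K$-dimensional subspace of $\ell_1^m$ into $\ell_1^T$ with distortion at most $\big(\frac{\sqrt T+\sqrt K}{\sqrt T-\sqrt K}\big)^2$. The distortion is bounded independently of $K$ as soon as $T\ge(1+\delta)K$, for any fixed $\delta>0$.

Jambulapati, Lee, Liu and Sidford [10] sparsified sums of norms with additional logarithmic factors. Reis and Rothvoss [16] obtained $O(K/\varepsilon^2)$ terms for $\ell_1$, using volumes of Minkowski differences and partial coloring. Related results for convex cones appear in [7, 17]. We claim no priority for the order $K/\varepsilon^2$. The contribution of Theorem C lies in the constants, the full range $T>K$, and the online guarantee.

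## 4. Proofs and Key Ideas

Integrating the pointwise condition (4) gives an inequality between mixed volumes. That inequality is linear in the bet, so it can be priced. The main step is the converse, Lemma 4, which recovers a pointwise condition from the integrated one.

### 4.1 The Region Above the Roots

Call a real polynomial $P$ on $\mathbb S$ *admissible* if $P-\det$ has degree less than $K$, and $\tau\mapsto P(M+\tau N)$ is real-rooted for all $M\in\mathbb S$ and $N\succ0$. Put

$$\mathcal R(P)=\{M:\ P(M+\tau I)>0\text{ for all }\tau\ge0\}.$$

The determinant is admissible, and translation preserves admissibility. The following standard facts are proved in Appendix A.

**Lemma 1.** Let $P$ be admissible and $B\succ0$.

(a) The set $\mathcal R(P)$ is open, convex and upward closed. In its definition, $I$ may be replaced by any $N\succ0$.

(b) On $\mathcal R(P)$ we have $\partial_BP>0$, and $\partial_NP\ge0$ for every $N\succeq0$.

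(c) The polynomials $P^\pm=(1\pm\partial_B)P$ are admissible, and
$$\mathcal R(P^-)=\mathcal R(P)\cap\{P^->0\}\subseteq\mathcal R(P)+B,\qquad \mathcal R(P)\subseteq\mathcal R(P^+)\subseteq\mathcal R(P)-B.$$

Thus $\mathcal R_H(C)=\mathcal R(P_H^C)$, where $P_H^C=(1-\partial_C)^H\det$.

**Lemma 2.**

(a) $\mathcal R_{H+1}(C)\subseteq\mathcal R_H(C)+C$, and every $M\in\mathcal R_H(C)$ satisfies $M\succ HC$.

(b) If $C'\succeq\theta C$ with $\theta>0$, then $\mathcal R_H(C')\subseteq\theta\,\mathcal R_H(C)$.

(c) If $L>a\lambda_{H,K}$, then $Lh_E$ is $(H,a)$-safe.

(d) If $v$ is even and $(H,a)$-safe, then $v\ge Ha\,h_E$.

*Proof.* Part (a) follows from Lemma 1(c), since $\mathcal R_0(C)$ is the positive definite cone.

For (b), note that $M\in\mathcal R_H(C)$ if and only if the diagonal matrix of eigenvalues of $C^{-1}M$ lies in $\mathcal R_H(I)$. For $M\succ0$, these eigenvalues increase when $C$ decreases. Hence $\mathcal R_H(C')\subseteq\mathcal R_H(\theta C)=\theta\mathcal R_H(C)$.

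For (c), use the certificate $L'\psi$ with $a\lambda_{H,K}<L'<L$.

For (d), part (a) shows that $\varphi-Ha\psi$ is convex. Its recession function $h_A-Ha\,h_E$ is therefore sublinear, and $2v(x)\ge h_A(x)+h_A(-x)\ge2Ha\,h_E(x)$. ∎

### 4.2 From Volumes to Certificates

In this subsection, $\zeta$ is a potential of a body $Z$, and $B(x)=\nabla^2\zeta(x)$. The convex conjugate of $U$ is $U^*$.

**Lemma 3 (Volume Formula).** Suppose that $U-\varepsilon\psi$ is convex for some $\varepsilon>0$, and that $U^\infty=h_A$. Then $\xi=\nabla U^*$ exists and is locally Lipschitz on $\operatorname{int}A$. Its derivative $X(y)$ is symmetric positive semidefinite almost everywhere, and for $\alpha,\beta\ge0$,

$$V_{A,Z}(\alpha,\beta)=\int_A\det\!\Big(I+\big(\alpha C(\xi(y))+\beta B(\xi(y))\big)X(y)\Big)\,dy.\tag{6}$$

If $U$ is smooth, then $\nabla U$ is a diffeomorphism onto $\operatorname{int}A$, and

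$$V_{A,Z}(\alpha,\beta)=\int_{\mathbb R^K}\det(\nabla^2U+\alpha C+\beta B)\,dx.\tag{7}$$

The proof is in Appendix B. A linear functional on polynomials of degree at most $K$ is a finite combination of evaluations at points with $\alpha,\beta\ge0$. It may therefore be applied under either integral.

**Lemma 4 (Integrated Positivity Implies Pointwise Positivity).** Let $\Lambda$ be a linear functional on polynomials in $(\alpha,\beta)$ with $\Lambda1=1$. Suppose that
$$P_x(M)=\Lambda\det\big(M+\alpha C(x)+\beta B(x)\big)$$
is admissible for every $x$. Suppose also that there are $\varepsilon>0$ and convex, upward closed sets $\mathcal G_x\subseteq\{M:M\succeq\varepsilon C(x)\}$ such that

$$\mathcal R(P_x)=\mathcal G_x\cap\{P_x>0\}.\tag{8}$$

Let $\varphi$ be a potential of $A$ with $\nabla^2\varphi(x)\in\mathcal G_x$ for all $x$. If $\Lambda V_{A,Z}>0$, then for every $R$ there is a smooth convex $u$ on $\mathbb R^K$, with gradient in $A$, such that $\nabla^2u(x)\in\mathcal R(P_x)$ for $|x|\le R$.

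*Proof.* Let $\mathcal U$ be the set of smooth functions $u$ that satisfy the following at every $x$:

$$\nabla u(x)\in A,\qquad\nabla^2u(x)\in\mathcal G_x,\qquad u(x)>\varphi(x)\ \Longrightarrow\ \nabla^2u(x)\in\mathcal R(P_x).\tag{9}$$

This set contains $\varphi$, and its members are convex and uniformly Lipschitz. If $\sup_{u\in\mathcal U}u(0)=\infty$, then some member exceeds $\varphi$ on $\{|x|\le R\}$, and the lemma follows.

Otherwise $U=\sup_{u\in\mathcal U}u$ is finite. The function $U-\varepsilon\psi$ is convex, and $\varphi\le U\le U(0)+h_A$ gives $U^\infty=h_A$. We obtain a contradiction by constructing a member of $\mathcal U$ that exceeds $U$ at one point.

*Step 1: smoothed maxima.* For $\delta>0$, choose a smooth even convex function $\theta_\delta$ with $\theta_\delta(\tau)=|\tau|$ for $|\tau|\ge\delta$. Define
$$u\vee_\delta w=\tfrac12\big(u+w+\theta_\delta(u-w)\big)-\delta\ \ge\ \max(u,w)-\delta.$$
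Its gradient is a convex combination of $\nabla u$ and $\nabla w$. Its Hessian dominates the same combination of their Hessians. Where $|u-w|>\delta$, it equals $\max(u,w)-\delta$. Elsewhere it is at most $\min(u,w)$.

It follows that if $u$ and $w$ satisfy (9) at a point, so does $u\vee_\delta w$. Using finite nets of larger and larger balls, we obtain $u_k\in\mathcal U$ with $u_k\ge\varphi-1$ and $u_k\to U$ locally uniformly.

*Step 2: a point of positivity.* Define
$$\widetilde P(x,X)=\Lambda\det\!\big(I+(\alpha C(x)+\beta B(x))X\big).$$
This function is continuous, and $\widetilde P(x,0)=1$. For $X\succ0$, it equals $\det X\cdot P_x(X^{-1})$. For such $X$, the polynomial $\tau\mapsto\widetilde P(x,\tau X)$ is therefore real-rooted. Lemma 1(a), with $N=X^{-1}$, gives

$$X^{-1}\in\mathcal R(P_x)\iff\widetilde P(x,\tau X)>0\ \text{ for all }\tau\in[0,1].\tag{10}$$

Apply $\Lambda$ to (6). Since $\Lambda V_{A,Z}>0$, there is a point $y_0\in\operatorname{int}A$ where $\nabla U^*$ is differentiable, with derivative $X\succeq0$, such that
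$$\widetilde P(x_0,X)>0,\qquad x_0=\nabla U^*(y_0).$$
The matrix $X$ may be singular.

*Step 3: $\widetilde P(x_0,\tau X)>0$ for all $\tau\in[0,1]$.* Each $u_k$ is a potential of $A$, so $u_k^*$ is smooth on $\operatorname{int}A$. We have $u_k\ge\varphi-1$ and $u_k(0)\le U(0)$. For $y$ near $y_0$, the suprema defining $u_k^*(y)$ and $U^*(y)$ are therefore attained in one fixed ball. Hence $u_k^*\to U^*$ uniformly near $y_0$.

For $\eta>0$, the function
$$U^*(y)-\langle x_0,y\rangle-\tfrac12\big\langle(X-\eta I)(y-y_0),\,y-y_0\big\rangle$$
has a strict local minimum at $y_0$. With $u_k^*$ in place of $U^*$, it has local minima that tend to $y_0$. At these minima, $\nabla u_k^*\to x_0$ and $\nabla^2u_k^*\succeq X-\eta I$. The Hessians of $u_k^*$ and $u_k$ are mutually inverse at corresponding points. Taking $\eta_j\to0$, we find points $x_j\to x_0$ and matrices $Y_j\succ0$ with
$$Y_j^{-1}\in\mathcal G_{x_j},\qquad Y_j\succeq X-\eta_jI.$$

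Set $S_j=Y_j^{1/2}(Y_j+2\eta_jI)^{-1/2}$ and $X_j=S_j(X+\eta_jI)S_j$. From $X+\eta_jI\preceq Y_j+2\eta_jI$ we get $0\prec X_j\preceq Y_j$, and also
$$(I-S_j)(X+\eta_jI)(I-S_j)\preceq\big((Y_j+2\eta_jI)^{1/2}-Y_j^{1/2}\big)^2\preceq2\eta_jI.$$
The first relation gives $X_j^{-1}\in\mathcal G_{x_j}$. The second gives $(I-S_j)(X+\eta_jI)^{1/2}\to0$, and hence $X_j\to X$.

For large $j$ we thus have $\widetilde P(x_j,X_j)>0$, and (8) yields $X_j^{-1}\in\mathcal R(P_{x_j})$. By (10), the real-rooted polynomial $\widetilde P(x_j,\tau X_j)$ is positive on $[0,1]$. It is then log-concave on that interval, so it is at least $\min\{1,\widetilde P(x_j,X_j)\}$ there. Letting $j\to\infty$ proves the claim.

*Step 4: raising the envelope.* By Step 3, continuity and (10), there is $\eta>0$ such that $M=(X+2\eta I)^{-1}$ lies in $\mathcal R(P_x)$ for all $x$ near $x_0$. Let
$$w(x)=U(x_0)+\langle y_0,x-x_0\rangle+\tfrac12\langle M(x-x_0),x-x_0\rangle.$$
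For $y$ near $y_0$,
$$U^*(y)\le U^*(y_0)+\langle x_0,y-y_0\rangle+\tfrac12\big\langle(X+\eta I)(y-y_0),y-y_0\big\rangle.$$
Insert this bound in $U(x)\ge\langle x,y\rangle-U^*(y)$, with $y=y_0+(X+\eta I)^{-1}(x-x_0)$. For $x\ne x_0$ near $x_0$, we obtain
$$U(x)\ge U(x_0)+\langle y_0,x-x_0\rangle+\tfrac12\big\langle(X+\eta I)^{-1}(x-x_0),x-x_0\big\rangle>w(x).$$

Choose a closed ball $D$ around $x_0$ on which $\nabla w\in A$, $M\in\mathcal R(P_x)$, and $w<U$ except at $x_0$. Choose $\delta>0$ and $k$ with $u_k>w+4\delta$ on $\partial D$. Define $u=u_k\vee_\delta(w+2\delta)$ on $D$, and $u=u_k-\delta$ outside $D$.

The two formulas agree near $\partial D$, and $w+2\delta$ satisfies (9) on $D$. Thus $u\in\mathcal U$. But $u(x_0)\ge U(x_0)+\delta$, a contradiction. ∎

The next lemma, proved in Appendix B, passes from large balls to all of $\mathbb R^K$.

**Lemma 5.** Let $\chi$ be a potential of a body $Y$. Suppose that for every $R$ there is a smooth convex $u_R$, with gradient in $A$, such that $\nabla^2(u_R-\chi)(x)\in\mathcal R_H(aC(x))$ for $|x|\le R$. Then every continuous, positively homogeneous $v$ that exceeds $h_A-h_Y$ on the unit sphere is $(H,a)$-safe.

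### 4.3 Proofs of Main Results

*Proof of Theorem B.* Let $\varphi$ be the certificate. Put $c=(1-\partial_\alpha)^HV_{A,Z}(0,0)$, which does not depend on $Z$. By Lemma 2(a), the function $\varphi-\psi$ is convex, so (7) applies. For any potential of $Z$ with Hessian $B$,
$$c=\int P_H^C(\nabla^2\varphi)\,dx,\qquad\mu(Z)=\int\partial_BP_H^C(\nabla^2\varphi)\,dx.$$
The second integrand is nonnegative by Lemma 1(b). Taking $Z=E$ and $B=C$ gives

$$\mu(E)>0,\qquad c-\mu(E)=\int P_{H+1}^C(\nabla^2\varphi)\,dx>0.\tag{11}$$

Linearity follows from Minkowski's theorem. For monotonicity, let $Z\subseteq Z'$ be the supports of finite measures $\sigma$ and $\sigma'$. The measures $\sigma+\varepsilon\sigma'$ give potentials of $Z'$. As $\varepsilon\to0$, their Hessians converge pointwise to the Hessian of the potential of $Z$ given by $\sigma$. Fatou's lemma yields $\mu(Z)\le\mu(Z')$.

Now let $\pi(Z)\le1$. By (11), we can choose $\varepsilon\in(0,1)$ so that $Z_\varepsilon=Z+\varepsilon E$ satisfies $\mu(Z_\varepsilon)<c$. Add $\varepsilon\psi$ to a potential of $Z$. This gives a potential $\zeta$ of $Z_\varepsilon$ with Hessian $B\succeq\varepsilon C$. We apply Lemma 4 with
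$$\Lambda F=(1-\partial_\beta)(1-\partial_\alpha)^HF(0,0),\qquad\mathcal G_x=\mathcal R_H(C(x))\cap\{M\succeq\varepsilon C(x)\}.$$

Here $P_x=(1-\partial_B)P_H^C$. Lemma 1(c) gives
$$\mathcal R(P_x)=\mathcal R_H(C)\cap\{P_x>0\}\subseteq\mathcal R_H(C)+B\subseteq\{M\succeq\varepsilon C\},$$
which verifies (8). Lemma 2(a) gives $\nabla^2\varphi(x)\in\mathcal G_x$. Finally, $\Lambda V_{A,Z_\varepsilon}=c-\mu(Z_\varepsilon)>0$.

We obtain functions $u_R$, with gradient in $A$, such that $\nabla^2(u_R-\zeta)\in\mathcal R_H(C)$ for $|x|\le R$. Since $v-h_Z>h_A-h_{Z_\varepsilon}$ on the sphere, Lemma 5 shows that $v-h_Z$ is $H$-safe. ∎

*Proof of Theorem A.* The derivative of (2) is $K$ times the same polynomial for $K-1$, so $\lambda_{T,K-1}\le\lambda_{T,K}$. We may therefore assume that $\Omega$ spans $\mathbb R^K$. The set $E$ in Algorithm 1 is then a symmetric body with nonempty interior, and $h_E\le1$ on $\Omega$.

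We show that the algorithm can be carried out, and that $v$ is even and $(T-t)$-safe after $t$ rounds. For $t=0$, this is Lemma 2(c). Assume it after $t-1$ rounds, and let $\pi$ be given by Theorem B.

Every symmetric body satisfies $Z\subseteq(\max_\Omega h_Z)E$, so $\pi(Z)\le\max_\Omega h_Z$. The functions $h_Z-\pi(Z)$, with $Z$ symmetric, thus form a convex cone of continuous functions on $\Omega$ that avoids the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $r_t$ with $r_t(h_Z)\ge\pi(Z)$ for all symmetric $Z$.

All bets have positive prices. Indeed, if $\pi(Z)=0$, then $v-\tau h_Z$ is safe for every $\tau>0$. It is then nonnegative by Lemma 2(d), which forces $h_Z=0$.

The payout $\sum_fq_t(f)f/r_t(f)$ is a seminorm $h_Z$ with $r_t(h_Z)=1$. Hence $\pi(Z)\le1$, and Theorem B completes the induction.

After $T$ rounds, Lemma 2(d) gives $v\ge0$. The total payout is therefore at most $Lh_E\le L$ on $\Omega$. Letting $L$ decrease to $\lambda_{T,K}$ proves the upper bound. Equality for the $K$-outcome market is the theorem of [20] stated at (2). The estimate $\lambda_{T,K}<(\sqrt T+\sqrt K)^2$ is recalled in Appendix A. ∎

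Theorem C also needs a lower barrier, which is proved in Appendix C.

**Lemma 6.** Let $v$ be $(1,a)$-safe, and put $d=a/(a+1)$. There is a linear functional $\pi^-$ on bodies, possibly signed, with $\pi^-(E)=1$, such that $v+h_Z-d\,h_E$ is $(1,a)$-safe whenever $\pi^-(Z)\ge1$.

*Proof of Theorem C.* Write $N=h_E$, and let $a=\sqrt{T/K}-1$. Let $s_t$ be the weighted sum chosen in the first $t$ rounds. The player maintains two invariants:
$$(\sqrt T+\sqrt K)^2N-s_t\ \text{ is }(T-t)\text{-safe},\qquad s_t+\big(a(K+1)-td\big)N\ \text{ is }(1,a)\text{-safe}.$$
Both hold initially by Lemma 2(c), since $\lambda_{T,K}<(\sqrt T+\sqrt K)^2$ and $\lambda_{1,K}=K$.

In each round, take $\pi$ from Theorem B and $\pi^-$ from Lemma 6. The adversary presents a decomposition $E=\sum_jZ_j$. Over the indices with $\pi^-(Z_j)>0$, the values $\pi^-(Z_j)$ sum to at least $1$, while the values $\pi(Z_j)$ sum to at most $1$. One of these indices therefore has $\pi(Z_j)\le\pi^-(Z_j)$. Choosing it with weight $1/\pi^-(Z_j)$ preserves both invariants.

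At the end, Lemma 2(d) gives the upper bound. It also gives $s_T\ge(Td-aK)N=(\sqrt T-\sqrt K)^2N$. ∎

## 5. Conclusions

The optimal loss for $K$ exclusive outcomes is the exact worst case over all $K$-dimensional markets. Adding outcomes, overlapping bets or nonlinear seminorm payoffs cannot raise the loss above it. Two questions remain open. The first is whether the prices can be computed efficiently for structured markets. The second is the value of an individual market, which may lie well below the bound for its dimension.

**Appendix Structure.** Appendix A treats real-rooted polynomials. Appendix B proves Lemmas 3 and 5. Appendix C proves Lemma 6.

## Appendix A. Real-Rooted Polynomials

We use Gårding's theorem [8]. A real homogeneous polynomial $p$ is *hyperbolic in direction $e$* if $p(e)\ne0$ and $\tau\mapsto p(w+\tau e)$ is real-rooted for every $w$. The theorem states that the vectors $w$ for which all these roots are negative form an open convex cone. It also states that $p$ is hyperbolic in every direction of this cone, with the same cone.

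*Proof of Lemma 1.* Suppose only that $P-\det$ has degree less than $K$, and that $P$ is real-rooted along one direction $N_0\succ0$. Its homogenization $p(M,z)=z^KP(M/z)$ satisfies $p(M,0)=\det M$. So $p$ is hyperbolic in direction $(N_0,0)$, and its cone contains $(N,0)$ for every $N\succ0$. Hence $P$ is admissible, and $\mathcal R(P)$ is the slice $z=1$ of the cone. An open convex cone is preserved by adding elements of its closure, so (a) follows.

Let $g(\tau)=P(M+\tau B)$, with roots $\rho_1\ge\dots\ge\rho_K$. Then $M\in\mathcal R(P)$ if and only if $\rho_1<0$. The identity $g'/g=\sum_i(\tau-\rho_i)^{-1}$ proves the first part of (b), and the second follows by continuity.

By Rolle's theorem applied to $e^{\pm\tau}g$, the polynomials $g\pm g'$ are real-rooted. The first paragraph then shows that $P^\pm$ are admissible.

On $(\rho_1,\infty)$, the function $g'/g$ decreases from $\infty$ to $0$. Thus $g-g'$ changes sign exactly once there, from negative to positive, at a point that is at least $\rho_1+1$. This proves the statements about $P^-$.

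The polynomial $g+g'$ has no root above $\rho_1$. If $\rho_1$ is a multiple root of $g$, it is also a root of $g+g'$. Otherwise $g'/g=-1$ at some $\tau\in(\rho_2,\rho_1)$, where $\rho_2=-\infty$ if $K=1$. At that point $(\rho_1-\tau)^{-1}\ge1$. In either case the largest root of $g+g'$ lies in $[\rho_1-1,\rho_1]$, which proves the statements about $P^+$. ∎

*The estimate on $\lambda_{T,K}$.* This is the barrier argument of [2, 13]. Fix $\rho\in(0,1)$, and put
$$g_H=(1-\tfrac d{dx})^Hx^K,\qquad\Phi_H=g_H'/g_H,\qquad x_H=\frac K\rho+\frac H{1-\rho}.$$
We claim that $x_H$ exceeds all roots of $g_H$, and that $\Phi_H(x_H)\le\rho$. This is clear for $H=0$.

If it holds for $H$, then $\Phi_H$ is decreasing and convex on $[x_H,\infty)$, and $g_{H+1}=g_H(1-\Phi_H)$ is positive there. At $x_{H+1}$,
$$\Phi_{H+1}=\Phi_H-\frac{\Phi_H'}{1-\Phi_H}\le\Phi_H-\frac{\Phi_H'}{1-\rho}\le\Phi_H(x_H)\le\rho.$$
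Taking $\rho=\sqrt K/(\sqrt K+\sqrt T)$ gives $\lambda_{T,K}<x_T=(\sqrt T+\sqrt K)^2$.

## Appendix B. Proofs of Lemmas 3 and 5

*Proof of Lemma 3.* Let $W$ be a strictly convex function with $W^\infty=h_D$ for a body $D$. For $z\in\operatorname{int}D$, the function $W-\langle z,\cdot\rangle$ is coercive. Hence $z$ is a subgradient of $W$ at exactly one point. No boundary point $z$ of $D$ is a subgradient. Otherwise, for an outer normal $n$ at $z$, we would have $W(x+\tau n)=W(x)+\tau h_D(n)$ for some $x$ and all $\tau\ge0$, contrary to strict convexity.

Apply these observations to $U$ and to $W=U+\alpha\psi+\beta\zeta$. They show that $\xi=\nabla U^*$ exists on $\operatorname{int}A$, and that
$$\Theta(y)=y+\alpha\nabla\psi(\xi(y))+\beta\nabla\zeta(\xi(y))$$
is a bijection from $\operatorname{int}A$ onto $\operatorname{int}(A+\alpha E+\beta Z)$.

The map $\xi$ is continuous, being the gradient of a differentiable convex function. With $x=\xi(y)$ and $x'=\xi(y')$, convexity of $U-\varepsilon\psi$ gives
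$$\langle y-y',x-x'\rangle\ge\varepsilon\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle.$$
Since $C\succ0$, the map $\xi$ is locally Lipschitz. Its derivative is almost everywhere the Hessian of $U^*$.

The Jacobian of $\Theta$ is the integrand in (6). It is positive, because a product of two positive semidefinite matrices has nonnegative eigenvalues. The area formula gives (6). If $U$ is smooth, then $\nabla U$ and $\nabla W$ are diffeomorphisms onto their images, and a change of variables gives (7). ∎

*Proof of Lemma 5.* By the Arzelà–Ascoli theorem, $u_R-u_R(0)$ converges locally uniformly along a sequence $R\to\infty$. The limit $u$ is convex and satisfies $u^\infty\le h_A$.

Let $w$ be the convolution of $u-\chi$ with a smooth probability density supported in the ball of radius $\delta$. By (3) and Lemma 2(b),
$$\mathcal R_H(aC(x'))\subseteq e^{-b\delta}\,\mathcal R_H(aC(x))\qquad\text{for }|x-x'|\le\delta.$$
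The set on the right is convex. The matrix $\nabla^2w(x)$ is a limit of averages of the matrices $\nabla^2(u_R-\chi)(x')$ over such $x'$, so it lies in the closure of that set.

Adding a positive definite matrix moves this closure into the set itself. Therefore $e^{b\delta}w+\delta\psi$ is an $(H,a)$-certificate. Its recession function is
$$e^{b\delta}(u^\infty-h_Y)+\delta h_E\le e^{b\delta}(h_A-h_Y)+\delta h_E.$$
For small $\delta$, the right side is below $v$ on the unit sphere. ∎

## Appendix C. Proof of Lemma 6

Let $\varphi$ be a $(1,a)$-certificate for $v$, with body $A$. Write $Q=(1-a\partial_C)\det$, so that $\mathcal R(Q)=\mathcal R_1(aC)$. Define
$$c=(1-a\partial_\alpha)V_{A,Z}(-d,0),\qquad\mu^-(Z)=\partial_\beta(1-a\partial_\alpha)V_{A,Z}(-d,0).$$
The number $c$ does not depend on $Z$, and $\mu^-$ is linear.

*The integrated inequality.* We first use the lower barrier computation of [2] at each point. Let $m_i$ be the eigenvalues of $C^{-1}\nabla^2\varphi$. They are positive and satisfy $\sum_i1/m_i<1/a$, so $m_i>a>d$. Put $S_k=\sum_i(m_i-d)^{-k}$. By the Cauchy–Schwarz inequality,

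$$aS_1^2\le a\Big(\sum_i\frac1{m_i}\Big)\Big(\sum_i\frac{m_i}{(m_i-d)^2}\Big)<S_1+dS_2.\tag{12}$$

At the matrix $N=\nabla^2\varphi-dC\succ0$, we have
$$Q=(1-aS_1)\det N,\qquad\partial_CQ=(S_1-aS_1^2+aS_2)\det N.$$
Since $a>d$, inequality (12) gives $\partial_CQ>0$.

We also have $Q+\partial_CQ>0$. This is immediate if $aS_1\le1$. Otherwise it follows from (12), which gives
$$aS_2>(a+1)S_1(aS_1-1)>(1+S_1)(aS_1-1).$$
Integrating by (7), we obtain $\mu^-(E)>0$ and $c+\mu^-(E)>0$. Set $\pi^-=\mu^-/\mu^-(E)$.

*The new certificate.* Suppose that $\pi^-(Z)\ge1$. Choose $\varepsilon>0$ with $h_A+\varepsilon h_E<v$ on the sphere. Put $Z_\varepsilon=Z+\varepsilon E$, and let $\zeta$ be a potential of $Z_\varepsilon$ with Hessian $B\succ0$. At each point, define
$$G=(1+\partial_B)\det,\qquad Q^+=(1+\partial_B)Q=(1-a\partial_C)G.$$
We apply Lemma 4 to the potential $\varphi+\zeta$ of $A+Z_\varepsilon$, with
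$$\Lambda F=(1+\partial_\beta)(1-a\partial_\alpha)F(-d,-1),\qquad\mathcal G_x=\mathcal R(Q^+)+B.$$
Then $P_x(M)=Q^+(M-B-dC)$ is admissible, and $\mathcal R(P_x)=\mathcal G_x+dC$. By Lemma 1(c),
$$\mathcal R(Q)+B\subseteq\mathcal G_x\subseteq\mathcal R(Q)\subseteq\{M\succ aC\}.$$
In particular, $\nabla^2(\varphi+\zeta)(x)\in\mathcal G_x$.

One inclusion in (8) holds because $\mathcal G_x$ is upward closed. For the other, let $M\in\mathcal G_x$ satisfy $P_x(M)>0$. Lemma 1(c) gives $M-B-aC\in\mathcal R(G)$, and hence $M-B-dC\in\mathcal R(G)$. The polynomial $Q^+$ is positive at the latter matrix. By Lemma 1(c) again, that matrix lies in $\mathcal R(Q^+)$, so $M\in\mathcal R(P_x)$.

Finally, $\Lambda V_{A+Z_\varepsilon,Z_\varepsilon}=c+\mu^-(Z_\varepsilon)>0$. Lemma 4 gives functions $u_R$, with gradient in $A+Z_\varepsilon$, such that $\nabla^2(u_R-d\psi)\in\mathcal G_x\subseteq\mathcal R_1(aC)$ for $|x|\le R$. On the sphere,
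$$v+h_Z-d\,h_E>h_{A+Z_\varepsilon}-d\,h_E.$$
Lemma 5, with $\chi=d\psi$, shows that the left side is $(1,a)$-safe. ∎
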